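\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{High-temperature $\beta$-Wishart ensembles and a short proof of the
crossover between the Gamma and Mar\v cenko-Pastur laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the crossover law of Allez, Bouchaud,
Majumdar and Vivo for $N$ eigenvalues of the $\beta$-Wishart ensemble with
$\beta=2c/M$, $M\ge N$ and $N/M\to q\in(0,1]$. For all $c\ge0$ and all values
$\delta\ge 0$ of the dimension parameter, with $c+\delta>0$, the empirical
measure converges weakly, almost surely, to their Whittaker density.
Convergence follows from one differential inequality, valid at finite $N$, for
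the Stieltjes transform on the negative real axis. The density and its
normalization follow from one change of variables in a double integral.
\end{abstract}

\section{Introduction}

The eigenvalues of a Wishart matrix form a gas of charges on the half-line,
whose inverse temperature is the Dyson index $\beta$. At fixed $\beta>0$ the
repulsion dominates and the spectrum follows the Mar\v cenko-Pastur law
\cite{MP}. At $\beta=0$ the charges are independent Gamma variables. Allez,
Bouchaud, Majumdar and Vivo \cite{ABMV}, following the Gaussian case
\cite{ABG}, discovered what happens in between: when $\beta$ is inversely
proportional to the size of the matrix, the limiting density is the inverse
squared modulus of a Whittaker function. This is the central result of their
paper. It has been approached in two main ways:

\begin{enumerate}
\item Through a Riccati equation for the limiting Stieltjes transform. In
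\cite{ABMV} the equation is derived, at a physical level of rigor, from a
saddle point and from It\^o's calculus. It is then reduced to Whittaker's
equation, and the density is normalized with an integral of Ismail and Kelker
\cite{IK}. Forrester and Mazzuca \cite{FM} obtain the same equation from the
loop equations, under an ansatz for their $1/N$ expansion.

\item Through moments. The rigorous proof of Trinh and Trinh \cite{TT} uses the
tridiagonal model of Dumitriu and Edelman \cite{DE} and a duality between high
and low temperature to find the limits of the mean moments. Concentration is
proved separately, and the density is taken from the theory of associated
Laguerre polynomials \cite{ILV}; see also the dynamical version \cite{TT2}.
More recently, Nakano, Trinh and Trinh \cite{NTT} gave a very short
identification of the limit as the inverse Markov-Krein transform of a Gamma
law. It rests on the tridiagonal model and its Dirichlet weights, and takes the
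convergence as an input.
\end{enumerate}

Our aim is to prove the whole result, convergence and explicit density,
directly from the joint law of the eigenvalues. Two observations suffice.
First, on the real axis outside the spectrum, the difference between the
empirical Stieltjes transform and an explicit ratio of Gamma integrals obeys a
linear differential equation whose coefficient has a fixed sign, for every
configuration. One integration by parts then bounds this difference
(Eq.~\eqref{bound}), which settles the mean and the fluctuations together.
Second, the imaginary part of the ratio on the spectrum is given by a double
integral that factorizes (Eq.~\eqref{jump}), which yields the density with its
constant. No matrix model, moment problem or orthogonal polynomial is needed.
The Whittaker function enters only at the end, through its defining integral.

Several ingredients are borrowed. The Riccati equation, and the use of a
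Wronskian to read off the density, are in \cite{ABMV}. The Gamma integral $u_0$
below is the one in the Markov-Krein relation of \cite{NTT}. Our integration by
parts is the usual loop equation \cite{Joh}, and testing it against a power of
the error is a device from the proofs of local laws \cite{LS,BMP}. The change
of variables is a two-dimensional case of that of Dixon and Anderson
\cite{Dix,And}. What we add is the comparison argument leading to
\eqref{bound}, which we have not found in the literature, and the resulting
short route to the theorem. The diffusive matrix model and the finite-size
corrections of \cite{ABMV} are separate results and are not treated here.

Section \ref{sec:ens} fixes the ensemble and the range of parameters. Section
\ref{sec:cross} contains the proof, and ends with the crossover theorem,
Eq.~\eqref{main}. In section \ref{sec:lim} we recover the two ends of the
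interpolation, and we conclude in section \ref{sec:concl}. A routine
integrability check is left to the appendix.

\section{Wishart ensembles at high temperature}\label{sec:ens}

\subsection{Joint law and crossover regime}

The ensemble of \cite{ABMV} is the law on $(0,\infty)^N$ with density
\begin{equation}\label{Pstar}
P^*(\lambda_1,\dots,\lambda_N)\propto
\prod_{i=1}^N\lambda_i^{\frac p2(M-N+1-\delta)-(1-\frac\delta2)}e^{-\lambda_i/2}
\prod_{i<j}|\lambda_i-\lambda_j|^{p}\,.
\end{equation}
Here $p$ is the Dyson index, and $\delta=0$ gives the usual $\beta$-Wishart
ensemble with $\beta=p$. The crossover regime is
\begin{equation}\label{regime}
p=\frac{2c}{M},\quad M\ge N\to\infty,\quad \frac NM\to q\in(0,1],\qquad
c\ge0,\quad\delta\ge0,\quad c+\delta>0,
\end{equation}
with $c$ and $\delta$ fixed. (For $c=\delta=0$ the weight is not integrable.)

In the variables $x_i=\lambda_i/2$, the law \eqref{Pstar} belongs to the family
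\begin{equation}\label{P}
P(x_1,\dots,x_N)\propto\prod_{i=1}^N x_i^{a-1}e^{-x_i}
\prod_{i<j}|x_i-x_j|^{2\theta},\qquad a>0,\quad\theta\ge0,
\end{equation}
with parameters $\theta_N=p/2$ and $a_N=\frac p2(M-N+1)+\frac\delta2(1-p)$.
Note that $a_N>0$ as soon as $M>2c$. In the regime \eqref{regime},
\begin{equation}\label{limpar}
a_N\to a=c(1-q)+\frac\delta2,\qquad N\theta_N\to\gamma=cq,\qquad
a+\gamma=c+\frac\delta2>0\,.
\end{equation}
The limit $a$ may vanish, and this case is included. We write
$\langle\cdot\rangle$ for the average under $P$, and $\nu_N$ for the empirical
measure of $x_1,\dots,x_N$.

\subsection{Stieltjes transform on the real axis}\label{sec:st}

We encode a measure $\nu$ on $[0,\infty)$ by the function
$s\mapsto\int\frac{s}{s+x}\,\nu(dx)$, $s>0$, which is $s$ times its Stieltjes
transform at the point $-s$. For the empirical measure this is
\begin{equation}
K_N(s)=\frac1N\sum_{i=1}^N\frac{s}{s+x_i}\in(0,1)\,.
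\end{equation}
We use the continuity theorem in the following form. \emph{If the transforms of
a sequence of probability measures converge at every rational $s>0$ to a
continuous function $K$ with $K(\infty)=1$, then the measures converge weakly
to a probability measure with transform $K$.} Indeed, $s/(s+x)$ vanishes as
$x\to\infty$, so every vague limit point has transform $K$. It therefore has
mass $K(\infty)=1$, and it is unique by analyticity and Stieltjes inversion.

\section{Crossover for the spectral density}\label{sec:cross}

\subsection{Preliminary definition: a ratio of Gamma integrals}

Let $a,\gamma$ be real numbers with $b:=a+\gamma>0$. For
$s\in\C\setminus(-\infty,0]$ and $j=0,1,2$ put, with principal powers,
\begin{equation}\label{u}
u_j(s)=\frac1{\Gamma(b)}\int_0^\infty\frac{t^{b-1}e^{-t}}{(s+t)^{\gamma+j}}\,dt\,,
\end{equation}
and for $s>0$ put
\begin{equation}
K(s)=K_{a,\gamma}(s)=\frac{s\,u_1(s)}{u_0(s)}\,.
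\end{equation}
Clearly $0<K<1$. By dominated convergence, $K(s)\to1$ as $s\to\infty$, and
$K_{a,\gamma}(s)$ is continuous in $(a,\gamma)$.

The $t$-derivative of $t^be^{-t}(s+t)^{-\gamma-1}$ has integral zero over
$(0,\infty)$. Writing $t=(s+t)-s$, this says
\[
b\,u_1-(u_0-su_1)-(\gamma+1)(u_1-su_2)=0\,.
\]
Since $u_1'=-(\gamma+1)u_2$, we get $(su_1)'=(s+a)u_1-u_0$. Together with
$u_0'=-\gamma u_1$, this gives the Riccati equation
\begin{equation}\label{ric}
K'=K-1+\frac{aK+\gamma K^2}{s}\,.
\end{equation}

\subsection{Comparison at finite $N$ via integration by parts}

In this subsection $N\ge1$, $a>0$ and $\theta\ge0$ are arbitrary,
$\gamma=N\theta$, and $K=K_{a,\gamma}$. Fix $s>0$, let $g(x)=x/(s+x)$, and set
\[
S=\frac1{NP}\sum_{i=1}^N\frac{\partial}{\partial x_i}\bigl(g(x_i)P\bigr)\,.
\]
For every smooth bounded function $F$ with bounded gradient, integration by
parts (see appendix \ref{app}) gives
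\begin{equation}\label{ibp}
\langle SF\rangle=-\frac1N\Bigl\langle\sum_{i=1}^N g(x_i)
\frac{\partial F}{\partial x_i}\Bigr\rangle\,.
\end{equation}
We compute $S$ from \eqref{P}. Because
$\frac{g(x)-g(y)}{x-y}=\frac{s}{(s+x)(s+y)}$,
\begin{align*}
S&=\frac1N\sum_i\Bigl[-\frac{x_i}{(s+x_i)^2}+\frac{a}{s+x_i}-\frac{x_i}{s+x_i}\Bigr]
+\frac\theta N\sum_{i\ne j}\frac{s}{(s+x_i)(s+x_j)}\\
&=-K_N'+K_N-1+\frac{aK_N+\gamma K_N^2}{s}-\varepsilon\,,
\end{align*}
where $\varepsilon=\frac\theta N\sum_i s/(s+x_i)^2\in[0,\theta/s]$ removes the
diagonal of the double sum. Subtracting \eqref{ric}, we find that the error
$\Delta=K_N-K$ satisfies, for every configuration,
\begin{equation}\label{lin}
\Delta'=A\,\Delta-S-\varepsilon,\qquad
A=1+\frac{a+\gamma(K_N+K)}{s}\ \ge\ 1\,.
\end{equation}
The nonlinear term now appears only in $A$, where it has a favorable sign and
can be discarded.

Take $F=\Delta^3$ in \eqref{ibp}:
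\[
\langle S\Delta^3\rangle
=\frac3N\Bigl\langle\Delta^2\,\frac1N\sum_i\frac{s\,x_i}{(s+x_i)^3}\Bigr\rangle
\le\frac{3}{Ns}\langle\Delta^2\rangle\,.
\]
Let $V(s)=\langle\Delta(s)^4\rangle\in[0,1]$. We may differentiate under the
average, since $|\Delta|\le1$ and $0\le K_N'\le1/s$. Multiplying \eqref{lin} by
$\Delta^3$, averaging, and using H\"older's inequality, we obtain
\begin{equation}\label{ineq}
\frac14V'\ \ge\ V-\frac{3}{Ns}\,V^{1/2}-\frac\theta s\,V^{3/4}\,.
\end{equation}
Now fix $s$, and put $m=\sup_{t\ge s}V(t)^{1/4}$ and
$\eta=\frac{3}{Ns}m^2+\frac\theta s m^3$. By \eqref{ineq}, the function
$e^{-4t}(V(t)-\eta)$ is nondecreasing on $[s,\infty)$. It tends to $0$, so
$V\le\eta$ on this interval. Hence $m^4\le\eta$, which gives
$m^2\le\frac{3}{Ns}+\frac\theta s m$ and so
$m\le\frac\theta s+\sqrt{3/(Ns)}$. We have proved that, for all $N\ge1$, $a>0$,
$\theta\ge0$ and $s>0$,
\begin{equation}\label{bound}
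\boxed{\ \Bigl\langle\bigl(K_N(s)-K_{a,N\theta}(s)\bigr)^4\Bigr\rangle^{1/4}
\le\frac\theta s+\sqrt{\frac{3}{Ns}}\ }
\end{equation}

\subsection{Boundary values via a change of variables}

For $\im s>0$, Cauchy's theorem allows us to turn the path of integration in
\eqref{u} onto the ray $\arg t=\pi/4$:
\begin{equation}\label{ray}
u_j(s)=\frac1{\Gamma(b)}\int_0^{e^{i\pi/4}\infty}
\frac{t^{b-1}e^{-t}}{(s+t)^{\gamma+j}}\,dt\,.
\end{equation}
This integral is continuous on $\{\im s\ge0,\ s\neq0\}$ and, at fixed $b$, is
an entire function of $\gamma$. For $x>0$ we write
$u_j^+(x)=u_j(-x+i0)$. We claim that
\begin{equation}\label{jump}
\boxed{\ \im\Bigl[u_1^+(x)\,\overline{u_0^+(x)}\Bigr]
=-\frac{\pi\,x^{b-\gamma-1}e^{-x}}{\Gamma(b)\,\Gamma(\gamma+1)}\ }
\end{equation}

At fixed $b$ and $x$ both sides are real analytic in $\gamma$, so it is enough
to treat $\gamma<-1$. There is then no singularity at $t=x$, and \eqref{u}
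gives
\[
\Gamma(b)^2\,u_1^+\overline{u_0^+}
=\int_0^\infty\!\!\int_0^\infty
(t-x+i0)^{-\gamma-1}(r-x-i0)^{-\gamma}\,(tr)^{b-1}e^{-t-r}\,dt\,dr\,.
\]
The integrand is real when $t$ and $r$ lie on the same side of $x$. Its phase
is $e^{-i\pi(\gamma+1)}$ for $t<x<r$, and $e^{i\pi\gamma}$ for $r<x<t$. Both
phases have imaginary part $\sin\pi\gamma$. Exchange $t$ and $r$ in the second
region and set
\[
X=tr,\qquad Y=(x-t)(r-x)\,.
\]
Since $(r-x)+(x-t)=r-t$, the imaginary part of the double integral is
\[
\sin(\pi\gamma)\iint_{0<t<x<r}X^{b-1}Y^{-\gamma-1}e^{-t-r}\,(r-t)\,dt\,dr\,.
\]
The numbers $X$ and $-Y$ are the values at $0$ and at $x$ of the monic
quadratic with roots $t$ and $r$. Hence $(t,r)\mapsto(X,Y)$ is a bijection from
$\{0<t<x<r\}$ onto $(0,\infty)^2$. Moreover,
\[
t+r=x+\frac{X+Y}{x},\qquad dX\,dY=x\,(r-t)\,dt\,dr\,.
\]
The integral therefore splits into two Gamma integrals, and the imaginary part
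equals
\[
\sin(\pi\gamma)\,\frac{e^{-x}}{x}\cdot\Gamma(b)\,x^{b}\cdot\Gamma(-\gamma)\,x^{-\gamma}\,.
\]
The reflection formula $\sin(\pi\gamma)\Gamma(-\gamma)=-\pi/\Gamma(\gamma+1)$
now gives \eqref{jump}.

\subsection{The crossover density}

We return to the regime \eqref{regime}. From here on $a$ and $\gamma$ are the
limits in \eqref{limpar}, and $K=K_{a,\gamma}$.

Since $\theta_N=O(1/N)$, the fourth moment in \eqref{bound} is $O(N^{-2})$ for
each $s$. Also $K_{a_N,N\theta_N}(s)\to K(s)$. By the Borel-Cantelli lemma,
almost surely $K_N(s)\to K(s)$ for all rational $s>0$, however the ensembles of
different sizes are coupled. By section \ref{sec:st}, $\nu_N$ converges weakly,
almost surely, to the probability measure $\nu$ on $[0,\infty)$ with transform
$K$.

To identify $\nu$, let $h(s)=\int\nu(dx)/(s+x)$. The identity $u_0h=u_1$ holds
for $s>0$, hence on $\C\setminus(-\infty,0]$. As $\gamma\ge0$, the right-hand
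side of \eqref{jump} is nonzero, so $u_0^+$ never vanishes. Thus $h$ extends
continuously to the negative axis from above. By Stieltjes inversion and
\eqref{jump}, $\nu$ has on $(0,\infty)$ the density
\begin{equation}\label{rho}
\rho(x)=-\frac1\pi\im\frac{u_1^+(x)}{u_0^+(x)}
=\frac{1}{\Gamma(a+\gamma)\,\Gamma(\gamma+1)}\,
\frac{x^{a-1}e^{-x}}{|u_0^+(x)|^2}\,.
\end{equation}
It remains to exclude an atom $w=\nu(\{0\})$. As $s\to0$, dominated convergence
gives $K(s)\to w$ and $sK'(s)=\int\frac{sx}{(s+x)^2}\,\nu(dx)\to0$. Multiplying
\eqref{ric} by $s$ and passing to the limit, we get $aw+\gamma w^2=0$. Since
$a,\gamma\ge0$ are not both zero, $w=0$.

Finally, the Whittaker function is defined, for $\mu+\zeta+\frac12>0$ and
$|\arg s|<\pi$, by \cite[\S16.12]{WW}
\[
W_{-\zeta,\mu}(s)=\frac{e^{-s/2}s^{-\zeta}}{\Gamma(\mu+\zeta+\frac12)}
\int_0^\infty t^{\mu+\zeta-\frac12}\Bigl(1+\frac ts\Bigr)^{\mu-\zeta-\frac12}e^{-t}\,dt\,.
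\]
Choose $\mu=a/2$ and $\zeta=\gamma+(a-1)/2$. Then $\mu+\zeta+\frac12=b$ and
$\zeta-\mu+\frac12=\gamma$, so that
$W_{-\zeta,\mu}(s)=e^{-s/2}s^{(1-a)/2}u_0(s)$. Substituting in \eqref{rho} and
returning to $\lambda=2x$, we have proved the result of \cite{ABMV}, which we
state in the notation used there ($\alpha=2-2a$).

\begin{theorem}
Let $c\ge0$ and $\delta\ge0$, with $c+\delta>0$. Let
$(\lambda_1,\dots,\lambda_N)$ have the law \eqref{Pstar} with $p=2c/M$, where
$M\ge N$ and $N/M\to q\in(0,1]$. As $N\to\infty$, the empirical measure of the
$\lambda_i$ converges weakly, almost surely, to the probability measure on
$(0,\infty)$ with density
\begin{equation}\label{main}
\boxed{\ \rho_c(\lambda)=
\frac{1}{2\,\Gamma(\mu+\zeta+\frac12)\,\Gamma(\zeta-\mu+\frac32)}\,
\frac{1}{|W_{-\zeta,\mu}(-\lambda/2)|^2}\ }
\end{equation}
where $\alpha=2-\delta-2c(1-q)$, $\zeta=cq-\alpha/4$ and $\mu=|\alpha-2|/4$.
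\end{theorem}

The modulus in \eqref{main} is the same on both sides of the cut. By bounded
convergence, the average density of states converges weakly to $\rho_c$ as
well.

\section{The Gamma and Mar\v cenko-Pastur limits}\label{sec:lim}

Keep $q$ and $\delta$ fixed, and let first $c\to0$ with $\delta>0$. Then
$\gamma\to0$ and $a\to\delta/2$. The integral \eqref{ray} for $u_0$ is
continuous in $(b,\gamma)$ and equals $1$ at $\gamma=0$. Hence \eqref{rho}
gives, for every $\lambda>0$, the Gamma density
\[
\rho_c(\lambda)\longrightarrow
\frac{\lambda^{\delta/2-1}e^{-\lambda/2}}{2^{\delta/2}\,\Gamma(\delta/2)}\,.
\]

Next let $c\to\infty$. Under $\rho_c$, the law of $y=\lambda/(2c)$ has
transform $\sigma\mapsto K(c\sigma)$. Since $K$ is the transform of a
probability measure, $0\le K'(s)\le1/s$, so the derivative in \eqref{ric} tends
to zero at $s=c\sigma$. As $a/c\to1-q$ and $\gamma/c=q$, every limit point
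$\ell$ of $K(c\sigma)$ is a nonnegative root of
$q\ell^2+(\sigma+1-q)\ell-\sigma=0$. Therefore
\[
K(c\sigma)\longrightarrow
\frac{\sqrt{(\sigma+y_-)(\sigma+y_+)}-(\sigma+1-q)}{2q},\qquad
y_\pm=(1\pm\sqrt q)^2\,.
\]
This is the transform of the Mar\v cenko-Pastur density
$\sqrt{(y_+-y)(y-y_-)}/(2\pi qy)$ on $(y_-,y_+)$. By section \ref{sec:st}, the
law of $\lambda/(2c)$ converges weakly to it.

The tails of $\rho_c$ can also be read from \eqref{ray}. On the ray we have
$|t-x|\ge\max(x,|t|)/\sqrt2$. Dominated convergence then gives
$x^\gamma|u_0^+(x)|\to1$ as $x\to\infty$ and, if $a>0$,
$u_0^+(x)\to\Gamma(a)/\Gamma(b)$ as $x\to0$. Up to constant factors,
$\rho_c(\lambda)$ thus behaves as $\lambda^{2\zeta}e^{-\lambda/2}$ at infinity
and, if $\mu>0$, as $\lambda^{2\mu-1}$ at the origin.

\section{Conclusions}\label{sec:concl}

We have derived the crossover law throughout the regime \eqref{regime} from the
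inequality \eqref{bound} and the identity \eqref{jump}. The first replaces the
computation of the limiting moments and the separate proof of concentration.
The second replaces the special function theory that supplied the density and
its constant. The square case $q=1$, $\delta=0$, in which $a=0$, needs no
separate treatment.

The comparison argument uses the positivity of the eigenvalues, which leaves a
real half-line free of spectrum where the coefficient $A$ in \eqref{lin} has a
sign. It would be interesting to find an equally short argument for the
Gaussian ensemble, whose crossover density is supported on the whole line.

\appendix

\section{Derivation of \eqref{ibp}}\label{app}

Let $G_i=g(x_i)FP$. When the other coordinates are fixed, positive and
distinct, $G_i$ is a continuous function of $x_i\in[0,\infty)$, smooth outside
finitely many points. It vanishes at infinity, and also at $0$, where it is
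$O(x_i^a)$. By Fubini's theorem, the integral of $\partial G_i/\partial x_i$
over $(0,\infty)^N$ is therefore zero, provided that it converges absolutely.
Summing over $i$ then gives \eqref{ibp}.

The functions $g$, $g'$ and $g(x)/x$ are bounded, so
\[
\Bigl|\frac{\partial G_i}{\partial x_i}\Bigr|\le
C\,P\Bigl(1+\theta\sum_{j\ne i}\frac{x_i}{|x_i-x_j|}\Bigr)\,.
\]
Only the terms of the sum need attention, and only for $\theta>0$. In the term
$j$, bound every factor $|x_k-x_l|$ of $P$ other than $|x_i-x_j|$ by
$(1+x_k)(1+x_l)$, and absorb these bounds into half of the exponential. The
integral then factorizes into finite Gamma integrals and
\begin{multline*}
\int_0^\infty\!\!\int_0^\infty x^{a}y^{a-1}|x-y|^{2\theta-1}e^{-(x+y)/2}\,dx\,dy\\
=\int_0^\infty r^{2a+2\theta-1}e^{-r/2}\,dr
\int_0^1\tau^{a}(1-\tau)^{a-1}|2\tau-1|^{2\theta-1}\,d\tau\,,
\end{multline*}
which is finite because $a>0$ and $\theta>0$.

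\begin{thebibliography}{99}

\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, \emph{Invariant beta
ensembles and the Gauss-Wigner crossover}, Phys. Rev. Lett. \textbf{109},
094102 (2012).

\bibitem{ABMV} R. Allez, J.-P. Bouchaud, S. N. Majumdar and P. Vivo,
\emph{Invariant $\beta$-Wishart ensembles, crossover densities and asymptotic
corrections to the Mar\v cenko-Pastur law}, J. Phys. A \textbf{46}, 015001
(2013).

\bibitem{And} G. W. Anderson, \emph{A short proof of Selberg's generalized beta
formula}, Forum Math. \textbf{3}, 415 (1991).

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and
central limit theorem for $\beta$-ensembles}, arXiv:2103.06841.

\bibitem{Dix} A. L. Dixon, \emph{Generalisations of Legendre's formula
$KE'-(K-E)K'=\frac12\pi$}, Proc. London Math. Soc. (2) \textbf{3}, 206 (1905).

\bibitem{DE} I. Dumitriu and A. Edelman, \emph{Matrix models for beta
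ensembles}, J. Math. Phys. \textbf{43}, 5830 (2002).

\bibitem{FM} P. J. Forrester and G. Mazzuca, \emph{The classical
$\beta$-ensembles with $\beta$ proportional to $1/N$: from loop equations to
Dyson's disordered chain}, arXiv:2102.09201.

\bibitem{IK} M. E. H. Ismail and D. H. Kelker, \emph{Special functions,
Stieltjes transforms and infinite divisibility}, SIAM J. Math. Anal.
\textbf{10}, 884 (1979).

\bibitem{ILV} M. E. H. Ismail, J. Letessier and G. Valent, \emph{Linear birth
and death models and associated Laguerre and Meixner polynomials}, J. Approx.
Theory \textbf{55}, 337 (1988).

\bibitem{Joh} K. Johansson, \emph{On fluctuations of eigenvalues of random
Hermitian matrices}, Duke Math. J. \textbf{91}, 151 (1998).

\bibitem{LS} J. O. Lee and K. Schnelli, \emph{Local law and Tracy-Widom limit
for sparse random matrices}, Probab. Theory Related Fields \textbf{171}, 543
(2018).

\bibitem{MP} V. A. Mar\v cenko and L. A. Pastur, \emph{Distribution of
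eigenvalues for some sets of random matrices}, Math. USSR-Sb. \textbf{1}, 457
(1967).

\bibitem{NTT} F. Nakano, H. D. Trinh and K. D. Trinh, \emph{Classical beta
ensembles and related eigenvalues processes at high temperature and the
Markov-Krein transform}, arXiv:2412.01015.

\bibitem{TT} H. D. Trinh and K. D. Trinh, \emph{Beta Laguerre ensembles in
global regime}, Osaka J. Math. (2021), arXiv:1907.12267.

\bibitem{TT2} H. D. Trinh and K. D. Trinh, \emph{Beta Laguerre processes in a
high temperature regime}, arXiv:2004.14613.

\bibitem{WW} E. T. Whittaker and G. N. Watson, \emph{A Course of Modern
Analysis}, 4th ed., Cambridge University Press (1927).

\end{thebibliography}

\end{document}
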